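# A counting proof of the regret bound for online convex optimization with reference governors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Nonhoff, Köhler and Müller on constrained control of nonlinear systems by an online convex optimization algorithm and a reference governor. The theorem bounds the closed-loop dynamic regret by the regret and the path length of the optimization algorithm. Its original proof builds a converse Lyapunov function, bounds it along the closed loop, and derives a contraction rate for the governor over sliding windows. We replace these steps by a count of the time instances at which the governor alters the reference. Three linear inequalities bound this count, and the theorem follows under the original assumptions. A short supplement also recovers the particular constants constructed in the original proof.

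## 1 Introduction

An online convex optimization (OCO) algorithm [9] selects its action before it learns the current cost function. If that action is the setpoint of a physical system, every change of setpoint causes a transient, which incurs cost and may violate constraints. Reference governors (RGs) [5–7] prevent such violations by delaying setpoint changes that are not yet safe.

Nonhoff, Köhler and Müller combined the two techniques, first for linear systems [2] and then for nonlinear systems with a general RG and an arbitrary OCO algorithm [1]. The main result for this OCO-RG framework, [1, Theorem 1], states that the constraints always hold and that

$$\mathcal R_T\le c_0+\mathcal R_T^{\rm OCO}+c_{\rm PL}\mathcal R_T^{\rm PL}.$$

Here $\mathcal R_T$ is the closed-loop dynamic regret, and $\mathcal R_T^{\rm OCO}$ and $\mathcal R_T^{\rm PL}$ are the dynamic regret and the path length of the OCO algorithm.

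The difficulty is that the RG may stall. In [2] and its robust extension [3], a contractive safe set for the linear dynamics forces progress at every step. The related reduction of online control to learning with switching costs in [4] also concerns linear systems. For the general case, the only proof we know is that of [1]. It constructs a converse Lyapunov function that is Lipschitz in the reference [1, Lemma 1] and bounds it uniformly along the closed loop [1, Lemma 2]. It then shows by a case distinction that the RG contracts over every sufficiently long window [1, Lemma 3], and finally sums products of contraction factors.

Our proof needs no convergence rate for the RG. We count the time instances at which the RG is *active*, meaning that its output differs from the desired reference, and use three observations.

1. The accumulated tracking error is bounded by the initial error and the path length of the applied reference.
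2. Each active step contributes at least a fixed amount to this error or to this path length.
3. Apart from short moves at active steps, this path length is bounded by a multiple of $\mathcal R_T^{\rm PL}$.

Since the threshold for "short" is free, these estimates close and bound the number of active steps. The RG causes a lag only at those steps, which gives the theorem.

Several ingredients are borrowed. The splitting of the regret, and the bound on the applied path length by the lag, are from [1]. Comparison with a frozen-parameter trajectory and small-gain reasoning are standard tools, compare [8]. That an RG near a strictly admissible steady state can move by a fixed amount underlies the classical finite-time convergence results [5–7] as well as [1, Lemma 3]. Our contribution is the counting argument that connects them.

**Notation.** The natural numbers $\mathbb N$ include $0$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B_\delta(x)$ for the ball of radius $\delta$ around $x$. Class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R_{\ge0}$ that vanish at $0$. Empty sums are zero, and $0^0=1$.

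**Organization.** Sections 2 and 3 recall the setting and the assumptions of [1]. Section 4 states the results, and Section 5 concludes. Appendices A–C contain the complete proof of the regret bound. Appendix D serves only to match the numerical constants of [1].

## 2 Problem setup

Consider the system and constraints

$$x_{t+1}=f(x_t,u_t),\qquad (x_t,u_t)\in\mathcal Z\subseteq\mathbb R^n\times\mathbb R^m,\qquad t\in\mathbb N,$$

where $x_0$ lies in a compact set $\mathcal X_0$. At time $t$, the controller knows $x_t$ and the cost functions $L_0,\dots,L_{t-1}$. It selects $u_t$, then learns $L_t:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and pays $L_t(x_t,u_t)$.

## 3 The OCO-RG framework

In each step, the OCO algorithm proposes a desired reference $r_t\in\mathbb R^o$, the RG turns it into an applied reference $v_t$, and a feedback sets $u_t=g(x_t,v_t)$. Assumptions 1–6 below are those of [1], with the same numbering.

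### 3.1 Stabilizing feedback

Let $f_g(x,v):=f(x,g(x,v))$, and let $\Phi(x,v,t)$ be the state reached from $x$ after $t$ iterations of $f_g(\cdot,v)$. Define

$$\begin{aligned}
\mathcal Z_g&:=\{(x,v)\mid (x,g(x,v))\in\mathcal Z\},\\
\mathcal S_{\rm v}&:=\{v\mid \exists x:\ x=f_g(x,v),\ (x,v)\in\mathcal Z_g\},\\
\mathcal X&:=\{x\mid\exists v\in\mathcal S_{\rm v}:\ (x,v)\in\mathcal Z_g\}.
\end{aligned}$$

**Assumption 1.** Some map $h:\mathbb R^o\to\mathbb R^n$ satisfies $h(v)=f_g(h(v),v)$ for every $v$.

**Assumption 2.** The maps $f_g$ and $g$ are Lipschitz on $\mathcal X\times\mathcal S_{\rm v}$ with constants $l_f,l_g>0$, the map $h$ is Lipschitz on $\mathcal S_{\rm v}$ with constant $l_h>0$, and $\mathcal S_{\rm v}$ is compact.

**Assumption 3.** For some $c_\Phi\ge1$ and $\lambda\in[0,1)$,

$$\|\Phi(x,v,t)-h(v)\|\le c_\Phi\lambda^t\|x-h(v)\|\qquad\text{for all }x\in\mathcal X,\ v\in\mathcal S_{\rm v},\ t\in\mathbb N .$$

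### 3.2 Reference governor

Both references take values in a compact set $\bar{\mathcal S}_{\rm v}\subseteq\mathcal S_{\rm v}$. The RG uses a safe set $\mathcal O\subseteq\mathcal X\times\bar{\mathcal S}_{\rm v}$, which is forward invariant under constant references. Its cross sections are $\mathcal O_{\rm x}(v):=\{x\mid(x,v)\in\mathcal O\}$ and $\mathcal O_{\rm v}(x):=\{v\mid(x,v)\in\mathcal O\}$.

**Assumption 4.** If $(x,v)\in\mathcal O$, then $(\Phi(x,v,t),v)\in\mathcal Z_g$ for every $t\in\mathbb N$. Moreover, for some $\delta>0$, every $v\in\bar{\mathcal S}_{\rm v}$ satisfies $\mathbb B_\delta(h(v))\subseteq\mathcal O_{\rm x}(v)$.

**Assumption 5.** The RG keeps $(x_t,v_t)\in\mathcal O$ for every $t\in\mathbb N$. For $t\ge1$, let $\bar\nu_t\ge0$ be the largest radius with $\{v\in\bar{\mathcal S}_{\rm v}\mid\|v-v_{t-1}\|\le\bar\nu_t\}\subseteq\mathcal O_{\rm v}(x_t)$. For some $\rho:\mathbb R_{\ge0}\to[0,1]$ of class $\mathcal K$ and every $t\ge1$:

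- $r_t\in\mathcal O_{\rm v}(x_t)$ implies $v_t=r_t$;
- $r_t\notin\mathcal O_{\rm v}(x_t)$ implies $\|v_t-v_{t-1}\|\ge\bar\nu_t$ and

$$\|r_t-v_t\|\le\big(1-\rho(\|v_t-v_{t-1}\|)\big)\|r_t-v_{t-1}\|.\tag{1}$$

We call $t$ *active* if $v_t\ne r_t$. The second case applies at every active $t\ge1$.

### 3.3 OCO algorithm

The references $r_t\in\bar{\mathcal S}_{\rm v}$ may come from any algorithm. As in [1], the initialization is $v_0=r_0$. Let $L_t^{\rm s}(v):=L_t(h(v),g(h(v),v))$ be the steady-state cost, and let $\eta_t$ minimize it over $\bar{\mathcal S}_{\rm v}$. Set

$$\mathcal R_T^{\rm OCO}:=\sum_{t=0}^T\big(L^{\rm s}_t(r_t)-L^{\rm s}_t(\eta_t)\big),\qquad \mathcal R_T^{\rm PL}:=\sum_{t=1}^T\|r_t-r_{t-1}\|.$$

**Assumption 6.** All $L_t$ are Lipschitz on $\mathcal Z$ with a common constant $l>0$.

## 4 Regret analysis

The dynamic regret of the closed loop is

$$\mathcal R_T:=\sum_{t=0}^T\big(L_t(x_t,u_t)-L_t^{\rm s}(\eta_t)\big).$$

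Fix $T\in\mathbb N$, and let $K$ be the number of active $t\in\{1,\dots,T\}$. We use four further quantities.

| Quantity | At time $t$ | Total |
|---|---|---|
| tracking error | $e_t:=\lVert x_t-h(v_t)\rVert$ | $E:=\sum_{t=0}^Te_t$ |
| lag of the RG | $d_t:=\lVert r_t-v_t\rVert$ | $D:=\sum_{t=0}^Td_t$ |
| move of the RG | $s_t:=\lVert v_t-v_{t-1}\rVert$ | $S:=\sum_{t=1}^Ts_t$ |
| move of the OCO algorithm | $p_t:=\lVert r_t-r_{t-1}\rVert$ | $P:=\sum_{t=1}^Tp_t=\mathcal R_T^{\rm PL}$ |

Choose $N\in\mathbb N$ with $q:=c_\Phi\lambda^N<1$, and put

$$w_j:=l_h+\sum_{i=1}^jl_f^i,\qquad W:=\sum_{j=0}^{N-1}w_j,\qquad a:=\frac{c_\Phi}{(1-\lambda)(1-q)},\qquad b:=\frac W{1-q}.$$

Let $\Delta$ be the diameter of $\bar{\mathcal S}_{\rm v}$, and let $\bar e$ be the maximum of $\|x-h(v)\|$ over $\mathcal X_0\times\bar{\mathcal S}_{\rm v}$. Both are finite by compactness, and $e_0\le\bar e$.

The first auxiliary result concerns the stabilized system.

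**Lemma 1.** *Under Assumptions 1–5,*

$$E\le ae_0+bS.\tag{2}$$

See Appendix A for the proof. The second result concerns the RG and does not use the dynamics.

**Lemma 2.** *Under Assumptions 1–5, for every $\theta>0$,*

$$\delta K\le E+2l_hS,\tag{3}$$

$$S\le\theta K+\frac{2P}{\rho(\theta)},\tag{4}$$

$$D\le K\min\{P,\Delta\}.\tag{5}$$

See Appendix B for the proof. For small $\theta$, inequalities (2)–(4) can be solved for $K$, which yields the main result.

**Theorem 1.** *Let Assumptions 1–6 hold, and define*

$$\theta:=\frac{\delta}{2(b+2l_h)},\qquad c_{\rm RG}:=\frac{2a\bar e}{\delta}+\frac{2\Delta}{\theta\rho(\theta)},\qquad l_s:=l(l_h+l_g+l_gl_h).$$

*For every $x_0\in\mathcal X_0\cap\mathcal O_{\rm x}(r_0)$ and every sequence of cost functions, $(x_t,u_t)\in\mathcal Z$ at all times. Moreover, for every $T\in\mathbb N$,*

$$K\le\frac{2a}{\delta}e_0+\frac{2}{\theta\rho(\theta)}\mathcal R_T^{\rm PL}\tag{6}$$

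*and*

$$\mathcal R_T\le c_0+\mathcal R_T^{\rm OCO}+c_{\rm PL}\mathcal R_T^{\rm PL},\tag{7}$$

*where*

$$\begin{aligned}
c_0&=l(1+l_g)\,a\,\big(\|x_0-h(\eta_0)\|+l_h\|v_0-\eta_0\|\big),\\
c_{\rm PL}&=l_sc_{\rm RG}+l(1+l_g)\,b\,(1+2c_{\rm RG}).
\end{aligned}$$

See Appendix C for the proof. The constants $a$, $b$ and $c_{\rm RG}$ do not depend on $T$, on $x_0$, on the costs or on the OCO algorithm. The count (6) is not stated in [1]. It shows that a reference of finite total path length is altered only finitely often. For an eventually constant reference, this is the familiar finite-time convergence of RGs [5–7].

The formulas in [1, Theorem 1] are those of (7) with $(a,b,c_{\rm RG})$ replaced by

$$\left(\frac{\lambda_2}{\lambda_1(1-\tilde\lambda)},\ \ \frac{l_V}{\lambda_1(1-\tilde\lambda)},\ \ \frac M\epsilon\right),\qquad\tilde\lambda=1-\frac{\lambda_3}{\lambda_2}.\tag{8}$$

The statements of [1, Lemmas 1–3] assert only that these constants exist, and they remain true when $\lambda_2$, $l_V$ and $M$ are increased. Such increases make all three entries of (8) arbitrarily large. Hence Theorem 1 implies the theorem as stated in [1].

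One may also ask for the particular values constructed in the appendices of [1]. With the sublevel parameter there set to $\mu=\lambda_1\delta$, they are

$$\begin{gathered}
\lambda_1=1,\qquad\lambda_2=\frac{c_\Phi}{1-\lambda},\qquad\lambda_3=1-q,\qquad l_V=Nl_h+(N-1)\sum_{i=1}^{N-1}l_f^i,\\
M\in\mathbb N_{\ge1}\ \text{ with }\ \tilde\lambda^M\Big(\lambda_2\bar e+\frac{l_V\Delta}{1-\tilde\lambda}\Big)\le\frac{\delta}{4\lambda_2},\qquad\epsilon=\rho\Big(\frac{\delta}{4\lambda_2l_VM}\Big).
\end{gathered}\tag{9}$$

The first two entries of (8) are then at least $\lambda_2a$ and $\lambda_2b$, so our $a$ and $b$ are no larger. Our $c_{\rm RG}$, however, may exceed $M/\epsilon$. The following supplement covers that case.

**Proposition 1.** *Under Assumptions 1–6, bound (7) remains valid with $c_{\rm RG}$ replaced by $M/\epsilon$ from (9). In particular, it holds with the constants (8), (9).*

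The proof in Appendix D applies the window idea of [1, Lemma 3] to the estimates of Appendices A and B. It uses no result of [1] and no Lyapunov function.

**Remark 1** (Scalar RG). If $v_t$ always lies on the segment from $v_{t-1}$ to $r_t$, the progress $\gamma_t$ of Appendix B equals $s_t$. Then (4) improves to $S\le P$, and $c_{\rm RG}$ can be replaced by $(a\bar e+(b+2l_h)\Delta)/\delta$, which does not involve $\rho$.

## 5 Conclusion

We derived the regret bound of the OCO-RG framework from a count of the steps at which the reference governor intervenes. The argument keeps the assumptions of [1] and needs no Lyapunov function, no uniform bound on the state, and no contraction rate for the governor. Like [1], it assumes an exact model without disturbances. Extending the count to the disturbed setting, treated for linear systems in [3], is a natural next step.

## Appendices

### A Proof of Lemma 1

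Let $0\le k\le t$ and $\tau:=t-k$. We compare the closed loop with the trajectory $y_i:=\Phi(x_\tau,v_\tau,i)$, whose reference is frozen at time $\tau$. Both stay in $\mathcal X$ by Assumptions 4 and 5, so Assumption 2 gives

$$\|x_{\tau+i+1}-y_{i+1}\|\le l_f\|x_{\tau+i}-y_i\|+l_f\|v_{\tau+i}-v_\tau\|.$$

Iterating from $y_0=x_\tau$ and using Assumption 3, we obtain

$$\begin{aligned}
e_t&\le\|y_k-h(v_\tau)\|+\|h(v_\tau)-h(v_t)\|+\|x_t-y_k\|\\
&\le c_\Phi\lambda^ke_\tau+l_h\|v_t-v_\tau\|+\sum_{i=1}^{k-1}l_f^i\|v_{t-i}-v_\tau\|.
\end{aligned}$$

Since $\|v_{t-i}-v_\tau\|\le\sum_{j=i}^{k-1}s_{t-j}$, this yields

$$e_t\le c_\Phi\lambda^ke_{t-k}+\sum_{j=0}^{k-1}w_js_{t-j}.\tag{A.1}$$

Take $k=\min\{t,N\}$ and sum over $t=0,\dots,T$. The result is $E\le\frac{c_\Phi}{1-\lambda}e_0+qE+WS$, which is (2). $\square$

### B Proof of Lemma 2

*Proof of (3).* It suffices to show that

$$\delta\le e_t+2l_hs_t\qquad\text{for every active }t.\tag{B.1}$$

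If this fails at an active $t$, there is $\nu>s_t$ with $e_t+l_h(s_t+\nu)<\delta$. Every $v\in\bar{\mathcal S}_{\rm v}$ with $\|v-v_{t-1}\|\le\nu$ then satisfies $\|x_t-h(v)\|\le e_t+l_h\|v_t-v\|<\delta$, so $v\in\mathcal O_{\rm v}(x_t)$ by Assumption 4. Thus $\bar\nu_t\ge\nu>s_t$, contrary to Assumption 5.

*Proof of (5).* Define the progress of the RG by $\gamma_t:=\|r_t-v_{t-1}\|-d_t$. Assumption 5 and the triangle inequality give $0\le\gamma_t\le p_t+d_{t-1}-d_t$. As $d_0=0$, telescoping yields

$$d_t+\sum_{i=1}^t\gamma_i\le P\qquad\text{for all }t\le T.\tag{B.2}$$

Hence $d_t\le\min\{P,\Delta\}$. Since $d_t\neq0$ only at active steps, (5) follows.

*Proof of (4).* If $t$ is not active, then $s_t=\gamma_t\le2\gamma_t/\rho(\theta)$. If $t$ is active, then $s_t\le\|r_t-v_{t-1}\|+d_t\le2\|r_t-v_{t-1}\|$, so (1) gives

$$\gamma_t\ge\rho(s_t)\|r_t-v_{t-1}\|\ge\tfrac12\rho(s_t)s_t.$$

In that case, $s_t\le\theta$ or $s_t\le2\gamma_t/\rho(\theta)$. Summing over $t$ and using (B.2) proves (4). $\square$

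### C Proof of Theorem 1

Assumptions 4 and 5 give $(x_t,v_t)\in\mathcal O\subseteq\mathcal Z_g$, that is, $(x_t,u_t)\in\mathcal Z$.

Apply (3), (2) and (4) in turn. Since $b+2l_h=\delta/(2\theta)$,

$$\delta K\le ae_0+\frac{\delta}{2\theta}S\le ae_0+\frac{\delta K}2+\frac{\delta P}{\theta\rho(\theta)},$$

which proves (6). Insert (6) into (5), bounding the minimum by $P$ in the first term and by $\Delta$ in the second. This gives

$$D\le c_{\rm RG}P.\tag{C.1}$$

Moreover, $s_t\le d_t+p_t+d_{t-1}$ implies $S\le P+2D$. By (2),

$$E\le ae_0+b(1+2c_{\rm RG})P.\tag{C.2}$$

Both $(x_t,v_t)$ and $(h(r_t),r_t)$ lie in $\mathcal O$, so the Lipschitz bounds of Assumptions 2 and 6 apply to them. Using $\|x_t-h(r_t)\|\le e_t+l_hd_t$, we get

$$L_t(x_t,u_t)-L_t^{\rm s}(r_t)\le l(1+l_g)\|x_t-h(r_t)\|+l\,l_gd_t\le l(1+l_g)e_t+l_sd_t.$$

Therefore $\mathcal R_T\le\mathcal R_T^{\rm OCO}+l(1+l_g)E+l_sD$. Now (7) follows from (C.1), (C.2) and $e_0\le\|x_0-h(\eta_0)\|+l_h\|v_0-\eta_0\|$. $\square$

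### D Proof of Proposition 1

By Appendix C, it suffices to prove $D\le(M/\epsilon)P$ in place of (C.1). Note that $l_h\le W\le l_V$ and $1\le c_\Phi\le\lambda_2$. The number $\kappa:=q^{1/N}=c_\Phi^{1/N}\lambda$ satisfies $\lambda\le\kappa\le\tilde\lambda$, because

$$1-q=(1-\kappa)\sum_{j=0}^{N-1}c_\Phi^{j/N}\lambda^j\le(1-\kappa)\lambda_2.$$

Let $0\le k\le t$. Going backwards from $t$, apply (A.1) to $\lfloor k/N\rfloor$ blocks of length $N$ and then to the remainder. This gives

$$e_t\le c_\Phi\tilde\lambda^ke_{t-k}+\sum_{j=0}^{k-1}\omega_js_{t-j},\qquad\omega_j:=q^{\lfloor j/N\rfloor}w_{j\bmod N},$$

where $\omega_j\le W$ and $\sum_{j\ge0}\omega_j=b$. The choice $k=t$ shows that $e_t\le c_\Phi\bar e+b\Delta\le\lambda_2\bar e+l_V\Delta/(1-\tilde\lambda)$ for all $t$. For an active $t\ge M$, the choice $k=M$, together with (9) and (B.1), then gives

$$\delta\le e_t+2l_hs_t\le\frac\delta4+3W\sum_{j=0}^{M-1}s_{t-j}.$$

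So some $i\in\{t-M+1,\dots,t\}$ has $s_i\ge\delta/(4WM)$, and hence $\rho(s_i)\ge\epsilon$.

By Assumption 5, $d_j\le(1-\rho(s_j))d_{j-1}+p_j$ for every $j\ge1$. Chaining $M$ of these inequalities yields

$$d_t\le(1-\epsilon)d_{t-M}+\sum_{j=0}^{M-1}p_{t-j}.$$

With $d_j=p_j=0$ for $j\le0$, this also holds for $t<M$, since $d_t\le\sum_{j=1}^tp_j$. It is trivial if $t$ is not active. Summing over $t=0,\dots,T$ gives $D\le(1-\epsilon)D+MP$, as required. $\square$
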